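# Taxing Parallel Links with Many Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of taxing a given subset of edges in Wardrop's traffic model so that the equilibrium has minimal latency cost. For one commodity on parallel links with linear latency functions, optimal taxes can be computed in polynomial time. We show that this fails for many commodities, each restricted to its own subset of the links: unless P = NP, there is not even a polynomial-time approximation scheme. For polynomial latency functions with non-negative coefficients and fixed degree $p$, we determine the approximation threshold up to a factor of $2+o(1)$ as $p\to\infty$. Assuming the Unique Games Conjecture, it is NP-hard to achieve ratio $(1-o(1))\sqrt{p/\mathrm e}/\ln p$, whereas ratio $(2+o(1))\sqrt{p/\mathrm e}/\ln p$ is achievable in polynomial time. This is roughly the square root of the price of anarchy. For linear latency functions the corresponding bounds are $64/63-\varepsilon$ and $1.051$.

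## 1 Introduction

Selfish users of a congested network ignore the delay they cause to others. Marginal cost pricing corrects this, provided that every edge can be taxed [3]. Hoefer, Olbrich and Skopalik [10] studied the case in which only a given subset of the edges is taxable. They proved that finding optimal taxes is NP-hard for two commodities in general networks with linear latency functions. They also gave a polynomial-time algorithm for one commodity on parallel links with such functions.

In this paper, we ask how far the positive result extends. We keep the parallel links, so every user chooses a single congestible resource. However, there may be any number of commodities, and each has access to only some of the links. This is load balancing with restricted assignment. As a network, it has one sink, and every path has two edges.

Let $p$ bound the degree of the latency functions, which have non-negative coefficients. Imposing no taxes gives an approximation ratio of at most the price of anarchy. The table compares this with our results. The first row assumes the Unique Games Conjecture (UGC), for which a proof has recently been announced [15].

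| | linear | degree $p\to\infty$ |
|---|---|---|
| NP-hard under UGC (Theorem 6) | $64/63-\varepsilon$ | $(1-o(1))\sqrt{p/\mathrm e}/\ln p$ |
| polynomial time (Theorem 10) | $1.051$ | $(2+o(1))\sqrt{p/\mathrm e}/\ln p$ |
| price of anarchy [17, 19] | $4/3$ | $\Theta(p/\ln p)$ |

The lower bounds appear in Sect. 3. They start from an observation in [10, Lemma 2], that three parallel links can have two separated optimal tax values. We split the taxable link of a similar network into identical copies. It then pays to leave one copy untaxed and to tax the others heavily, and we make it hard to coordinate this choice. Without the UGC, the same construction rules out an approximation scheme unless P = NP, even for linear functions and four links per commodity.

The upper bounds appear in Sect. 4. They use taxes below the marginal cost taxes, and the analysis exploits that the optimally taxed flow is itself an equilibrium. The exact threshold for linear functions and the exact leading constant remain open.

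**Related Work** Verhoef et al. [21] study second-best pricing of a road with an untaxed alternative. The computational problem is due to Hoefer et al. [10]. Their reduction from PARTITION gives weak NP-hardness and no constant gap. Harks et al. [9] analyze parallel edges further and test algorithms for general networks. Bonifaci et al. [4] allow upper bounds on the taxes, and Jelinek et al. [11] add heterogeneous users. We know of no earlier constant-factor hardness for our setting, and of no earlier guarantee below the price of anarchy.

For linear functions in general networks, the price of anarchy is the approximation threshold for network design [18] and for minimizing latency plus tax [6]. Paccagnan and Gairing [16] give tight bounds for atomic congestion games in which all resources are taxable. There the social optimum is itself hard to compute, whereas here it is the solution of a convex program.

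Our main reduction uses the subcube test of Bansal and Khot [2] in the form given by Svensson [20], which rests on a theorem of Mossel et al. [14]. Deriving hardness from a gap between symmetric and asymmetric solutions is an idea known from submodular maximization [22]. Our upper bounds refine the variational inequality argument of Correa et al. [7]. Scaled marginal cost taxes on all edges have been studied before, for example in [5].

## 2 Preliminaries

We are given a set of links $E$, partitioned into *taxable* links $T$ and *non-taxable* links $N$. Each link $e$ has a latency function $\ell_e$, a polynomial of degree at most $p$ with non-negative rational coefficients. The integer $p\ge1$ is fixed, and for $p=1$ we speak of *linear* functions. Commodity $i$ has a rational demand $d_i>0$ and a non-empty set $\mathcal P_i\subseteq E$ of *admissible* links. We write $\mathrm e$ for Euler's number.

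This is a special case of the network model of [10]. Let all links have distinct tails and end in a common sink. Then join the source of commodity $i$ to the tails of the links in $\mathcal P_i$ by non-taxable edges of latency zero.

A feasible flow $f$ distributes each demand over the admissible links. The load of link $e$ is $f_e$, and the latency cost is $C(f)=\sum_e f_e\ell_e(f_e)$. Taxes $\tau_e\ge0$ must vanish on $N$. The *price* of link $e$ is $\ell_e(f_e)+\tau_e$.

**Definition 1** *A feasible flow is an* equilibrium *if every commodity uses only links of minimal price among its admissible links.*

**Definition 2** *Let* OPT *be the infimum of $C(f)$ over all taxes and their equilibria $f$. Taxes are* $\alpha$-approximate *if they have an equilibrium of cost at most $\alpha\cdot\mathrm{OPT}$.*

An equilibrium $g$ with prices $q$ satisfies

$$\sum_e q_e(g_e-f_e)\le0\qquad\text{for every feasible } f. \tag{1}$$

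We often specify taxes by *tax functions* $\phi_e\ge0$, which are continuous, non-decreasing and zero for $e\in N$. A feasible flow $g$ minimizing the convex potential $\Phi(f)=\sum_e\int_0^{f_e}(\ell_e+\phi_e)$ is an equilibrium for the constant taxes $\tau_e=\phi_e(g_e)$ [3]. We say that $\phi$ *induces* $g$.

A *unique game* is a bipartite graph with sides $U$ and $Z$ and a permutation $\pi_{uz}$ of $[L]=\{1,\dots,L\}$ for each edge. A labeling $\lambda:U\cup Z\to[L]$ satisfies edge $uz$ if $\lambda(u)=\pi_{uz}(\lambda(z))$. The value of the game is the largest fraction of edges that a labeling satisfies. The UGC [13] states that for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. This follows from Theorem 1.1 of the preprint [15]. As that proof is recent, we keep the UGC as an explicit hypothesis.

## 3 Hardness of Approximation

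In this section we first translate set systems into taxing instances and bound their cost. We then apply the bounds to two families of set systems.

### 3.1 Block Systems

**Definition 3** *An* $R$-system *consists of a finite set $X$ and a finite set $J$ of* blocks *with positive rational weights $\omega_j$ summing to one. Block $j$ has $R$ rational probability distributions $\nu_{j,i}$ on $X$, for $i\in\mathbb Z_R$. The support $X_{j,i}$ of $\nu_{j,i}$ is called a* group *and has weight $\omega_j/R$. A set $W\subseteq X$* splits *a block if it contains one of its groups and is disjoint from the other $R-1$.*

Let $\mu=\sum_{j,i}(\omega_j/R)\,\nu_{j,i}$. We discard elements of measure zero.

Our construction has as parameters an integer $R\ge2$ and rationals $r>1$ and $B>0$. Define

$$v=r^p,\qquad D=Br,\qquad \beta=1+B-D,\qquad h=\frac{\beta+RD}{1+RB},$$

$$x_0=\Big(\frac v{p+1}\Big)^{1/p},\qquad w=\max_{x\ge0}\,(vx-x^{p+1})=vx_0-x_0^{p+1}=p\,x_0^{p+1}.$$

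We require $x_0\le\beta$. Since $\beta<1$, this implies $w<p$ and $w<v$. Note also that $\beta<h<r$ and $h-\beta=R(D-Bh)$.

A link of *width* $c$ has latency $(x/c)^p$, so at load $cx$ it costs $cx^{p+1}$. For an $R$-system we build an instance with the following links:

- a taxable link $e$ of width $c_e=\mu(e)$ for every $e\in X$;
- a non-taxable link $j$ of width $c_j=B\omega_j$ for every block $j$;
- one non-taxable link $o$ of constant latency $v$.

There are two kinds of commodities:

- group $(j,i)$ has demand $\beta\omega_j/R$ and admissible set $X_{j,i}\cup\{o\}$;
- block $j$ has demand $D\omega_j$ and admissible set $\bigcup_iX_{j,i}\cup\{j\}$.

The total width and the total demand both equal $1+B$. Link $j$ has latency at most $v$, with equality exactly when it carries the entire demand of block commodity $j$.

The operator faces a conflict. Diverting a group's flow to $o$ requires price at least $v$ on all links of the group. If this is done for every group of block $j$, then link $j$ becomes congested. Splitting the block resolves the conflict cheaply. The next two lemmas make this precise. Constants hidden in $O(\cdot)$ depend only on $p,r,B,R$.

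**Lemma 1** *Let $g$ be an equilibrium for arbitrary taxes, and let $W\subseteq X$ be the set of taxable links of price less than $v$. Let $m=\mu(W)$, let $b$ be the weight of the groups meeting $W$, and let $a$ be the weight of the blocks that have such a group.*

*(i) For every $y>0$,*

$$C(g)\ge(p+1)y^p(\beta b+Da)-py^{p+1}(m+Ba)+v\big(\beta(1-b)+D(1-a)\big)-w(1-m). \tag{2}$$

*(ii) For every $W'\subseteq W$, the groups that meet $W$ but not $W'$ have weight at most $(r/\beta)\,\mu(W\setminus W')$.*

*Proof.* Call a commodity *low* if its admissible set meets $W$. A low commodity pays less than $v$. Hence it uses only links in $W$ and, if it is a block commodity, its own link $j$. Commodities that are not low have no access to these links. So these links have total width $m+Ba$ and total load exactly $\beta b+Da$. By the tangent inequality $x^{p+1}\ge(p+1)y^px-py^{p+1}$, their cost is at least the first two terms of (2).

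The remaining demand is $\beta(1-b)+D(1-a)$. A block commodity $j$ that is not low routes everything over link $j$. Otherwise that link would have price less than $v$ while the commodity uses a link of price at least $v$. Thus flow on such links $j$, and on $o$, costs $v$ per unit. A link $e\in X\setminus W$ costs at least $vg_e-w\mu(e)$ by the definition of $w$. This gives the last two terms of (2).

A group as in (ii) routes its entire demand over $W\setminus W'$. Every $e\in W$ has latency less than $v$, and hence load less than $r\mu(e)$. This proves (ii). □

**Lemma 2** *If some $W\subseteq X$ splits blocks of total weight at least $1-\varepsilon$, where $0\le\varepsilon\le1$, then $\mathrm{OPT}\le C_{\rm yes}+O(\varepsilon^{1/(p+1)})$, with*

$$C_{\rm yes}=\Big(\frac1R+B\Big)h^{p+1}+\Big(1-\frac1R\Big)(v\beta-w).$$

*Proof.* Use the tax function $p\,\ell_e$ on $X\setminus W$ and no taxes on $W$. Let $g$ be an induced equilibrium with prices $q$, and write $g_e=c_ex_e$ for $e\ne o$. Every commodity pays at most $v$, and unused links other than $o$ have price zero. Hence $q_e\le v$ and $x_e\le r$.

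We compare $g$ with the following targets. For $e\in W\cup J$ let $\hat x_e=h$ and $\hat q_e=h^p<v$. For $e\in X\setminus W$ let $\hat x_e=x_0$ and $\hat q_e=(p+1)x_0^p=v$. Let $\hat q_o=v=q_o$. For $e\neq o$, the difference $q_e-\hat q_e$ equals $x_e^p-\hat x_e^p$ times $1$ or $p+1$. Therefore

$$(q_e-\hat q_e)(x_e-\hat x_e)\ge|x_e-\hat x_e|^{p+1}. \tag{3}$$

Define a feasible flow $f$ as follows. Group $(j,i)$ spreads its demand according to $\nu_{j,i}$, and then moves a fraction $1-x_0/\beta$ of its flow on each link outside $W$ to $o$. Block $j$ sends $Bh\omega_j$ to link $j$ and spreads the remaining $(h-\beta)\omega_j/R$ according to one of its distributions $\nu_{j,i}$. If the block is split, it chooses the group contained in $W$.

The groups put load exactly $\beta c_e$ on each $e\in W$ and $x_0c_e$ on each $e\in X\setminus W$. To reach its target, a link $e\in W$ needs an additional $(h-\beta)\sum_{j,i}(\omega_j/R)\nu_{j,i}(e)$. Every split block supplies exactly its terms of this sum and sends nothing to $X\setminus W$. Hence

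$$\sum_{e\ne o}|f_e-c_e\hat x_e|=O(\varepsilon). \tag{4}$$

In $f$, the commodities of split blocks and of their groups use only links that are cheapest with respect to $\hat q$. The other commodities have total demand at most $(1+B)\varepsilon$. So $\sum_e\hat q_e(f_e-g_e)\le v(1+B)\varepsilon$. Adding (1) gives $\sum_e(q_e-\hat q_e)(g_e-f_e)\le v(1+B)\varepsilon$. With (3) and (4) we obtain $\sum_{e\ne o}c_e|x_e-\hat x_e|^{p+1}=O(\varepsilon)$. By Hölder's inequality,

$$\sum_{e\ne o}c_e|x_e-\hat x_e|=O(\varepsilon^{1/(p+1)}).$$

Since link $o$ carries all remaining demand,

$$\begin{aligned}C(g)&=v(1+B)+\sum_{e\ne o}c_e\,(x_e^{p+1}-vx_e)\\&=v(1+B)+(\mu(W)+B)(h^{p+1}-vh)-(1-\mu(W))\,w+O(\varepsilon^{1/(p+1)}).\end{aligned}$$

The claim follows from $|\mu(W)-1/R|\le\varepsilon$, $(1/R+B)h=\beta/R+D$ and $1+B=\beta+D$. □

Groups of size one already give a constant gap.

**Theorem 3** *There is a constant $\alpha>1$ such that computing $\alpha$-approximate taxes is NP-hard, even for linear latency functions and at most four admissible links per commodity.*

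*Proof.* We reduce from POSITIVE 1-IN-3 SAT. Each clause is a triple of unnegated variables, and it is satisfied if exactly one entry is true. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses [1, 12].

Let $X$ be the set of variables. The blocks are the clauses, with equal weights, and the groups of a clause are its three entries. Take $p=1$, $R=3$, $r=3/2$ and $B=1/8$. Then

$$\beta=\tfrac{15}{16},\qquad x_0=\tfrac34,\qquad w=\tfrac9{16},\qquad h=\tfrac{12}{11},\qquad C_{\rm yes}=\tfrac{195}{176}.$$

A satisfying assignment splits all blocks, so Lemma 2 gives $\mathrm{OPT}\le C_{\rm yes}$.

Now consider any equilibrium and apply Lemma 1 with $y=h$. Here $b=m$, so the right-hand side of (2) is an affine function $F(m,a)$. If clause $j$ has $n_j$ entries in $W$, then $F(m,a)$ is the average of $F(n_j/3,\min\{n_j,1\})$ over the clauses. We have $F(1/3,1)=C_{\rm yes}$ and $F(0,0)=9/8=C_{\rm yes}+3/176$. The coefficient of $m$ in $F$ is $2h\beta-h^2-v\beta+w=45/3872$. Hence every clause with $n_j\ne1$ contributes at least $C_{\rm yes}+15/3872$. In the NO case, $\mathrm{OPT}\ge C_{\rm yes}+15\varepsilon_0/3872$.

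Finally, all latency functions except that of $o$ are strictly increasing. Given taxes therefore determine the equilibrium loads uniquely, and their cost can be evaluated to any desired precision by convex programming (see Sect. 4.3). So approximate taxes would distinguish the two cases. □

### 3.2 Hiding the Split

To obtain a large gap, we need systems in which, in the NO case, the groups of a block cannot be treated differently.

For $x\in\mathbb Z_R^L$ and a sequence $S$ of coordinates, let $Q_{x,S}$ be the set of vectors that agree with $x$ outside $S$. We write $\mathrm{Inf}^d_l(F)$ for the degree-$d$ influence of coordinate $l$ on a function $F:\mathbb Z_R^L\to\{0,1\}$ (see [14, 20]). Influences are permuted along with the coordinates, and $\sum_l\mathrm{Inf}_l^d(F)\le d$. Apart from this, we need only the following version of the "It Ain't Over Till It's Over" theorem.

**Theorem 4 ([20, Theorem 4.1], following [2, 14])** *For every $R$ and $\delta>0$ there are $\eta>0$ and integers $t,d$ with the following property. Let $F_1,\dots,F_t:\mathbb Z_R^L\to\{0,1\}$ have mean at least $\delta$, and suppose no coordinate has degree-$d$ influence greater than $\eta$ on two of them. Choose $x\in\mathbb Z_R^L$ and $S\in[L]^{\delta L}$ uniformly and independently. Then with probability at most $\delta$, all $t$ functions vanish on $Q_{x,S}$.*

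The reduction below follows [2, 20]. We additionally choose the number of sampled neighbors at a random scale, which makes the NO case apply to sets of every size.

**Lemma 5** *Assume the UGC. For every $R\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish the following $R$-systems.*

- *YES: Some $W\subseteq X$ splits blocks of weight at least $1-\varepsilon$.*
- *NO: Every $W\subseteq X$ has a subset $W'$ with $\mu(W\setminus W')\le\varepsilon$ such that the blocks in which $W'$ meets some but not all groups have weight at most $\varepsilon$.*

*Proof.* Choose $\delta\le\varepsilon/(R+3)$ with $1/\delta$ integral, and take $\eta,t,d$ from Theorem 4. Put $K=4t/\delta^2$ and $\bar n=K^{1/\delta}$. Choose $\zeta>0$ with $\bar n\zeta\le\delta$ and $\bar n^2(d/\eta)^2\zeta\le\delta$.

Consider a unique game without isolated vertices whose value is at least $1-\zeta$ or at most $\zeta$. We may assume that $\delta L$ is integral. Indeed, replacing the label set by $[L]\times[1/\delta]$, with the permutations acting on the first component, preserves the value.

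Let $X=Z\times\mathbb Z_R^L$. A block is an outcome of the following experiment, and its weight is its probability.

1. Choose $s\in[1/\delta]$ uniformly and put $n=K^s$.
2. Choose $u\in U$ with probability proportional to its degree, and independent uniform neighbors $z_1,\dots,z_n$ of $u$.
3. Choose $x\in\mathbb Z_R^L$ and $S\in[L]^{\delta L}$ uniformly.

For $i\in\mathbb Z_R$, the $i$-th distribution of this block picks $k\in[n]$ and $y\in Q_{x+(i,\dots,i),S}$ uniformly and returns $(z_k,\,y\circ\pi_{uz_k})$. Here $(y\circ\pi)_l=y_{\pi(l)}$. Since $\bar n$ and $L$ are constants, the system has polynomial size. Under $\mu$, the second component is uniform given the first.

Suppose a labeling $\lambda$ satisfies a $1-\zeta$ fraction of the edges. Let $W=\{(z,y):y_{\lambda(z)}=0\}$. With probability at least $1-\bar n\zeta-\delta\ge1-\varepsilon$, all edges $uz_k$ are satisfied and $\lambda(u)$ does not occur in $S$. Then $(y\circ\pi_{uz_k})_{\lambda(z_k)}=x_{\lambda(u)}+i$ throughout group $i$, so $W$ splits the block.

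Now suppose the value is at most $\zeta$, and let $W\subseteq X$. Let $F_z$ be the indicator function of $\{y:(z,y)\in W\}$, and call $z$ *dense* if $F_z$ has mean at least $\delta$. Let $W'$ consist of the elements $(z,y)\in W$ with $z$ dense. Then $\mu(W\setminus W')\le\delta$. For a random block, let $Y$ count the indices $k$ with $z_k$ dense. We bound the probabilities of three events.

*The event $0<Y<t$.* Fix $u$, and let $\rho$ be the fraction of its neighbors that are dense. Given $n$, the variable $Y$ is binomial with mean $n\rho$. If $n\rho\le\delta$, then $\Pr[Y>0]\le\delta$. If $n\rho\ge4t/\delta$, Chebyshev's inequality gives $\Pr[Y<t]\le4/(n\rho)\le\delta$. By the choice of $K$, at most one value of $s$ falls in neither case. So this event has probability at most $2\delta$.

*A collision.* Let $I_z=\{l:\mathrm{Inf}_l^d(F_z)>\eta\}$, so that $|I_z|\le d/\eta$. Two neighbors $z,z'$ of $u$, not necessarily distinct, *collide* if $\pi_{uz}(I_z)\cap\pi_{uz'}(I_{z'})\ne\emptyset$. Label each $z$ by a random element of $I_z$. Independently, label each $u$ by $\pi_{uz'}(l)$ for a random neighbor $z'$ and a random $l\in I_{z'}$. Use arbitrary labels where a list is empty. The expected fraction of satisfied edges is at least $(\eta/d)^2$ times the probability that $z_1$ and $z_2$ collide, and it is at most $\zeta$. Hence some $z_k,z_{k'}$ with $k\ne k'$ collide with probability at most $\bar n^2(d/\eta)^2\zeta\le\delta$.

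*The event that $Y\ge t$, there is no collision, and $W'$ misses a group.* Fix an outcome of the first two steps with $Y\ge t$ and no collision. For $t$ indices $k$ with $z_k$ dense, the functions $y\mapsto F_{z_k}(y\circ\pi_{uz_k})$ satisfy the assumptions of Theorem 4. As $x+(i,\dots,i)$ is uniform, $W'$ misses group $i$ with probability at most $\delta$. So this event has probability at most $R\delta$.

Outside these events, either $Y=0$ and $W'$ meets no group, or $W'$ meets all groups. The exceptional weight is at most $(R+3)\delta\le\varepsilon$. □

We can now prove the main result of this section.

**Theorem 6** *Assume the UGC. For linear latency functions, computing $\alpha$-approximate taxes is NP-hard for every $\alpha<64/63$. For latency functions of degree at most $p$, it is NP-hard for $\alpha=(1-o(1))\sqrt{p/\mathrm e}/\ln p$, where $o(1)$ refers to $p\to\infty$.*

*Proof.* Apply the construction of Sect. 3.1 to the systems of Lemma 5. In the YES case, Lemma 2 gives $\mathrm{OPT}\le C_{\rm yes}+O(\varepsilon^{1/(p+1)})$.

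In the NO case, take an equilibrium $g$ for arbitrary taxes. Let $W,m,a,b$ be as in Lemma 1, and let $W'$ be as in Lemma 5. By Lemma 1(ii), the blocks with a group that meets $W$ but not $W'$ have weight at most $Rr\varepsilon/\beta$. Therefore, outside blocks of weight $O(\varepsilon)$, the set $W$ meets all groups or none. It follows that $b=a-O(\varepsilon)$. Also $m\le b\le a$.

Use (2) with $y=1$. The coefficient of $m$ is $w-p<0$, so we may replace $m$ by $a$. With $\beta+D=1+B$ we get

$$C(g)\ge a(1+B)+(1-a)\big(v(1+B)-w\big)-O(\varepsilon)\ge C_{\rm no}-O(\varepsilon),$$

where $C_{\rm no}=\min\{1+B,\ v(1+B)-w\}$. As in Theorem 3, the cost of given taxes can be evaluated. Since $\varepsilon$ is arbitrary, every ratio below $C_{\rm no}/C_{\rm yes}$ is NP-hard to achieve. It remains to choose the parameters.

For $p=1$ take $r=3/2$, $B=1/8$ and $R=4$. Then $\beta=15/16$, $x_0=3/4$, $w=9/16$ and $h=9/8$. We obtain $C_{\rm no}=9/8$ and

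$$C_{\rm yes}=\frac38\cdot\frac{81}{64}+\frac34\cdot\frac{27}{32}=\frac{567}{512}=\frac{63}{64}\,C_{\rm no}.$$

For $p\to\infty$, choose a rational $r$ with $v=r^p\sim\sqrt{\mathrm ep}$. Put $\Lambda=\ln v\sim\frac12\ln p$, $B=1/v$ and $R=\lceil v/\Lambda\rceil$. Then

$$r-1\sim\frac\Lambda p,\qquad 1-\beta=B(r-1)\sim\frac\Lambda{vp},\qquad 1-x_0\sim\frac{\ln((p+1)/v)}p\sim\frac\Lambda p .$$

In particular, $x_0\le\beta$ for large $p$. Since $vB=1$ and $w<v$, we have $C_{\rm no}\ge1$.

Next, $h-1\le RB(r-1)\sim1/p$, so $h^{p+1}\le\mathrm e+o(1)$. Moreover $1/R+B\sim\Lambda/v$, and

$$v\beta-w\le v(1-x_0)+x_0^{p+1}\le v(1-x_0)+\frac v{p+1}\sim\frac{v\Lambda}p .$$

Hence $C_{\rm yes}\le(1+o(1))\,\Lambda\,(\mathrm e/v+v/p)=(1+o(1))\sqrt{\mathrm e/p}\,\ln p$. □

## 4 Approximately Optimal Taxes

We now show that the bound of Theorem 6 has the right order of growth. A comparison with the social optimum cannot do this, because for $T=\emptyset$ it loses the full price of anarchy. Instead we compare two equilibria directly.

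### 4.1 Comparing Two Equilibria

The following strengthening of (1) relies on every user choosing a single link.

**Lemma 7** *Let $g$ and $f$ be equilibria for two sets of taxes, with prices $q$ and $q^*$. Let $H:\mathbb R_{\ge0}^2\to\mathbb R$ be non-decreasing in its first argument and non-increasing in its second. Then*

$$\sum_eH(q_e,q_e^*)\,(g_e-f_e)\le0.$$

*Proof.* Let $L_i$ and $L_i^*$ be the prices paid by commodity $i$ in $g$ and $f$. If it uses $e$ in $g$, then $q_e=L_i$ and $q^*_e\ge L_i^*$, so $H(q_e,q_e^*)\le H(L_i,L_i^*)$. If it uses $e$ in $f$, then $q_e\ge L_i$ and $q_e^*=L_i^*$, so $H(q_e,q_e^*)\ge H(L_i,L_i^*)$. Hence

$$\sum_eH(q_e,q_e^*)\,g_e\le\sum_id_iH(L_i,L_i^*)\le\sum_eH(q_e,q_e^*)\,f_e.\qquad\square$$

Below, $g$ is induced by our tax functions and $f$ is an equilibrium for arbitrary taxes. Fix a link, drop its index, and write $c(x)=x\ell(x)$. By Lemma 7, the bound $C(g)\le\alpha\cdot\mathrm{OPT}$ follows if every link satisfies

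$$c(g)-\alpha c(f)\le H(q,q^*)\,(g-f). \tag{5}$$

For $\alpha\ge1$ this is trivial when $g=f$. We always have $q^*\ge\ell(f)$, and on non-taxable links $q^*=\ell(f)$ and $q=\ell(g)$. Our tax functions will not exceed $x\ell'(x)$, so $q\le c'(g)$. By convexity of $c$,

$$c(g)-\alpha c(f)\le\alpha\big(c(g)-c(f)\big)\le\alpha q\,(g-f)\qquad\text{if } g<f. \tag{6}$$

### 4.2 Two Tax Functions

Let $\alpha_p$ be the smallest integer $\alpha\ge3$ with $\mathrm e(\alpha-1)^2\ln^2\alpha\ge p+1+\ln\alpha$. Then $\alpha_p\ln\alpha_p\sim\sqrt{p/\mathrm e}$, and so $\alpha_p=(2+o(1))\sqrt{p/\mathrm e}/\ln p$.

**Lemma 8** *For latency functions of degree at most $p$, the tax functions*

$$\phi_e(x)=\frac{x\ell_e'(x)}{\alpha_p\ln\alpha_p}\qquad(e\in T)$$

*induce only equilibria of cost at most $\alpha_p\cdot\mathrm{OPT}$.*

*Proof.* Write $\alpha=\alpha_p$, $\Lambda=\ln\alpha>1$ and $\kappa=\mathrm e(\alpha-1)^2\Lambda$. Then $\kappa\ge\alpha$ and $\kappa\ge1+(p+1)/\Lambda$. The function

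$$H(q,q^*)=\begin{cases}\kappa q&\text{if }\alpha q^*<q,\\ \alpha q&\text{otherwise}\end{cases}$$

is monotone as required by Lemma 7. We verify (5), which is trivial if $\ell$ is identically zero.

For $g>0$, let $\rho=f/g$ and $k=g\ell'(g)/\ell(g)\in[0,p]$. Weight each monomial of $\ell$ by its share of $\ell(g)$. Then $k$ is the average degree, and the weighted AM–GM inequality gives

$$c(f)\ge\rho^{k+1}c(g). \tag{7}$$

*Case $g>f$.* We claim that $1-\alpha\rho^{k+1}\le\big(1+\frac{k+1}\Lambda\big)(1-\rho)$. If the left side is positive, then $\rho<\mathrm e^{-\Lambda/(k+1)}\le\frac{k+1}{k+1+\Lambda}$, so the right side exceeds one. This proves the claim.

By (7), it thus suffices that $H(q,q^*)\ge\big(1+\frac{k+1}\Lambda\big)\ell(g)$. On a taxable link this holds because $\alpha q=(\alpha+k/\Lambda)\ell(g)$ and $\alpha\ge1+1/\Lambda$. On a non-taxable link with $\alpha q^*<q$, it holds by the bound on $\kappa$. On any other non-taxable link, $\alpha\ell(f)\ge\ell(g)$. Then $c(g)-\alpha c(f)\le\ell(g)(g-f)$, which implies (5) directly.

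*Case $g<f$.* By (6) we may assume $\alpha q^*<q$. Then $\alpha\ell(g)<q$, so the tax is positive and $g>0$. Write $q=\theta\ell(g)$, where $\theta=1+k/(\alpha\Lambda)>\alpha$. From $\theta(1-1/\alpha)\le\theta-1=k/(\alpha\Lambda)$ we get $\kappa\theta\le\mathrm e(\alpha-1)k$.

The inequalities $\rho^k\ge\mathrm ek\ln\rho$ and $\rho\ln\rho\ge\rho-1$ give $\rho^{k+1}\ge\mathrm ek(\rho-1)$. Therefore

$$\kappa\theta(\rho-1)\le(\alpha-1)\rho^{k+1}\le\alpha\rho^{k+1}-1.$$

Multiplying by $c(g)$ and using (7) yields (5). □

For linear functions we choose the taxes and $H$ more carefully. Let

$$\sigma=\frac{5-\sqrt{17}}4,\qquad \alpha_{\rm lin}=\frac1{1-\sigma^2}=\frac{13+5\sqrt{17}}{32}<1.0505 .$$

Note that $\sigma(3-2\sigma)=1-2\sigma$. On a taxable link with $\ell(x)=ax+b$ we use

$$\phi(x)=ax\cdot\max\Big\{0,\ 1-2\sigma\sqrt{1+\tfrac b{ax}}\Big\}, \tag{8}$$

with $\phi(x)=0$ if $ax=0$. This function is continuous and non-decreasing.

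**Lemma 9** *For linear latency functions, the tax functions (8) induce only equilibria of cost at most $\alpha_{\rm lin}\cdot\mathrm{OPT}$.*

*Proof.* Write $\alpha=\alpha_{\rm lin}$ and let

$$H(q,q^*)=\max\Big\{\alpha q,\ \sup_{q^*\le y<q}\frac{q^2-\alpha y^2}{q-y}\Big\},$$

where an empty supremum is ignored. This is finite because $\alpha>1$. We have $H(0,q^*)=0$, and for $q>0$ we have $H(q,q^*)=q\,\psi(q^*/q)$ with $\psi\ge\alpha$ non-increasing. So Lemma 7 applies, and we verify (5). Let $\Delta=|g-f|$.

*Case $g>f$, and the link is taxable or has $a=0$.* Here $q\ge c'(g)-2\sigma\sqrt{a\,c(g)}$. By the AM–GM inequality,

$$c(g)/\alpha-c(f)=c'(g)\Delta-\sigma^2c(g)-a\Delta^2\le q\Delta .$$

Since $H\ge\alpha q$, this implies (5).

*Case $g>f$, and the link is non-taxable with $a>0$.* Let $s=q^*/q<1$ and $\rho=f/g$, so that $\rho\le s$. Then (5) reads $1-\alpha\rho s\le\psi(s)(1-\rho)$. This inequality is affine in $\rho$. It holds at $\rho=0$ since $\psi\ge1$, and at $\rho=s$ by the definition of $H$.

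*Case $g<f$.* By (6), it remains to show

$$\frac{q^2-\alpha y^2}{q-y}\le\frac{\alpha c(f)-c(g)}{\Delta}\qquad\text{whenever }\ell(f)\le y<q. \tag{9}$$

If such a $y$ exists, the tax $\tau$ is positive, so $a,g>0$. Rescale flow and latency so that $a=g=1$, and write $\ell(g)=z^2$ with $z\ge1$. Then $\tau=1-2\sigma z$ and $q=z^2+\tau$. With $A=q-y>0$ we have $A+\Delta\le\tau$.

After division by $\alpha$, the left side of (9) is $2q-A-\sigma^2q^2/A$, and the right side is $z^2+1+\Delta+\sigma^2z^2/\Delta$. So we need

$$z^2+2\tau-1\le A+\Delta+\sigma^2\Big(\frac{q^2}A+\frac{z^2}\Delta\Big). \tag{10}$$

Put $M=\sigma(q+z)$. Since $z^2+1\ge2z$,

$$M\ge\sigma(3-2\sigma)z=(1-2\sigma)z\ge\tau .$$

By the Cauchy–Schwarz inequality, the right side of (10) is at least $A+\Delta+M^2/(A+\Delta)$. As $A+\Delta\le\tau\le M$, this is at least $\tau+M^2/\tau$. Now (10) follows from

$$\tau(z^2+\tau-1)=z^2\big(1+4\sigma^2-2\sigma(z+1/z)\big)\le z^2(1-2\sigma)^2\le M^2.\qquad\square$$

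### 4.3 A Polynomial-Time Algorithm for Approximately Optimal Taxes

The induced taxes may be irrational, so the algorithm rounds them.

**Algorithm 1** APPROXTAX

1. If every commodity has an admissible link whose latency is identically zero, return zero taxes.
2. Choose the tax functions $\phi$ from (8) if $p=1$, and from Lemma 8 otherwise.
3. Minimize the potential $\Phi$ to high precision, obtaining a flow $\tilde g$.
4. For $e\in T$, return $\phi_e(\tilde g_e)$ rounded to a non-negative rational, with tax zero on links of constant latency.

**Theorem 10** *Fix $p$ and $\varepsilon>0$. For parallel links with any number of commodities, Algorithm* APPROXTAX *runs in polynomial time. Every equilibrium for the returned taxes costs at most $(\alpha+\varepsilon)\,\mathrm{OPT}$, where $\alpha=\alpha_{\rm lin}<1.0505$ for $p=1$, and $\alpha=\alpha_p=(2+o(1))\sqrt{p/\mathrm e}/\ln p$ otherwise.*

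*Proof.* In Step 1 every equilibrium has cost zero. Otherwise, some commodity $i$ puts load at least $d_i/|E|$ on a link with a non-zero latency function in every flow. Then $\mathrm{OPT}\ge2^{-\mathrm{poly}}$, where poly denotes a polynomial in the input size. Let $g$ minimize $\Phi$. By Lemmas 8 and 9, it suffices to come within an exponentially small additive error of $C(g)$.

Let $E'$ be the set of links with non-constant latency. The tax functions vanish outside $E'$. For $e\in E'$, the function $\ell_e$ has a monomial $ax^k$ with $a>0$ and $1\le k\le p$, so

$$(\ell_e(x)-\ell_e(y))(x-y)\ge a|x-y|^{k+1}. \tag{11}$$

By (1), (11) and the monotonicity of $\ell$ and $\phi$, we have $\Phi(\tilde g)-\Phi(g)\ge a|\tilde g_e-g_e|^{k+1}/(k+1)$. The ellipsoid method [8] minimizes $\Phi$ in time polynomial in the input size and the number of bits of precision. On the range of feasible loads, the tax functions are Hölder continuous with exponent $1/2$ and constant $2^{\rm poly}$. Hence, for any $\delta\in(0,1)$, we obtain taxes with $|\tau_e-\phi_e(g_e)|\le\delta$ in time polynomial in the input size and $\log(1/\delta)$.

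Let $g'$ be any equilibrium for $\tau$, with prices $q'$. Adding (1) for $g$ and for $g'$ gives

$$\sum_e(\ell_e(g_e)-\ell_e(g'_e))(g_e-g'_e)\le2\delta\sum_id_i .$$

By (11), the loads on $E'$, and hence the prices of all links, differ between $g$ and $g'$ by at most $2^{\rm poly}\delta^{1/(p+1)}$. Finally,

$$C(g')=\sum_id_i\min_{e\in\mathcal P_i}q'_e-\sum_{e\in E'}\tau_eg'_e ,$$

and the analogous identity holds for $g$. So $|C(g')-C(g)|\le2^{\rm poly}\delta^{1/(p+1)}$, and polynomially many bits of precision suffice. □
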